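\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BS}{B_{\mathcal S}}
\newcommand{\cR}{\mathcal R}
\newcommand{\tR}{\widetilde{\mathcal R}}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{The Effect of Depth on Gradient Diversity:\\ Sharp Laws for Linear and Nonlinear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient diversity gives a batch size $\BS$ up to which mini-batch stochastic gradient descent keeps pace with the serial algorithm. For a random linear network of depth $L$, width $K$ and input dimension $d$, Chen, Wang, Zhao, Papailiopoulos and Koutris proved a lower bound of order $dK/(dL+K)$ on a proxy for $\BS$, a ratio of two expectations. We determine $\BS$ itself. For linear networks we find its order at every depth, width and sample size, and show that in high dimension it concentrates if and only if $L/K\to0$. For networks of any fixed depth with centred nonlinear activations, we prove concentration and give an asymptotically exact formula. The formula shows that nonlinearity reverses the effect of depth: with standard Gaussian weights, $\tanh$ activations and enough data, $\BS$ has order $K^{L/2}d^{3/2}/(K+d)$.
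\end{abstract}

\section{Introduction}

Mini-batch stochastic gradient descent (SGD) is parallelized by dividing each batch among several machines. A larger batch means fewer rounds of communication per pass over the data, but it is useful only while the additional gradients carry new information. Yin et al.~\cite{Yin} quantified this by \emph{gradient diversity}, which yields a batch size bound $\BS$ for each model and data set.

Chen et al.~\cite{Chen} asked how $\BS$ depends on the architecture. They took $n$ Gaussian inputs in $\R^d$, a network with Gaussian weights, and labels produced by an independent network of the same shape. Their main result \cite[Theorem~3]{Chen} concerns linear networks with hidden widths $K_1,\dots,K_{L-1}$. Writing $f_i$ for the loss on the $i$th example, it states that for large $n$
\begin{equation}\label{eq:old}
\frac{\E\big[n\sum_i\|\nabla f_i\|^2\big]}{\E\|\sum_i\nabla f_i\|^2}\ \ge\ \frac{L}{\sum_{b=1}^{L-1}\frac{L-b}{K_b-1}+\frac{2L}{d-1}} .
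\end{equation}
The batch size bound is the same ratio without the expectations. Since \eqref{eq:old} is one-sided, and since expectations in deep networks can be dominated by rare events, it does not say how large $\BS$ typically is. For nonlinear activations, \cite{Chen} treats a similar proxy with two layers and conjectures that $\BS$ concentrates. This leaves the following question.
\begin{quotation}
\textit{What is the actual gradient diversity of a deep random network, and does depth always reduce it?}
\end{quotation}

\noindent{\bf Our contribution}
For linear networks with hidden width $K$ we prove that, with any prescribed constant probability and for all $n,d,K,L$,
\[
\BS=\Theta\Big(\min\Big\{n,\ d,\ \Big(1+\frac KL\Big)(1+Q)\Big\}\Big),
\]
where $Q$ is the squared norm of the labelling map divided by that of the model. We also treat unequal widths, and find the leading constant when $L/K\to0$. Otherwise $\BS$ does not concentrate. In very deep networks it is bounded on one half of the probability space and of order $\min\{n,d\}$ on the other.

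Our main result replaces \eqref{eq:old} by an asymptotic equality for $\BS$ in nonlinear networks of any fixed depth. It proves the concentration conjecture of \cite{Chen}, for polynomially related width and dimension, for all three activations named in their two-layer result, and extends it to more layers. Among the activations we consider, the linear one has the least diversity. For any other fixed activation the limiting formula grows exponentially with depth.

Like those of \cite{Chen}, our theorems concern random weights. They make no assertion about later iterates of SGD.

\section{Related Work}

\paragraph{Mini-batch}
Thresholds beyond which larger batches stop helping are known for least squares \cite{Jain} and for convex interpolation problems \cite{Ma}. McCandlish et al.~\cite{McC} predict the threshold empirically from the gradient noise scale, whose simple form equals $\BS-1$. These works do not compute it from the architecture.

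\paragraph{Gradient Diversity}
The closest work is \cite{Chen}, whose model we adopt. Its only bound on $\BS$ itself is a lower bound for two-layer linear networks. Sankararaman et al.~\cite{San} bound gradient confusion, the most negative inner product between two gradients, in terms of depth and width. That quantity limits negative correlations, whereas a lower bound on $\BS$ must limit positive ones. We know of no earlier two-sided estimate of $\BS$ for deep networks.

\paragraph{Width vs Depth in Random Networks}
The ratio $L/K$ governs the log-normal fluctuations of matrix products \cite{HN1}, the fluctuations of the tangent kernel \cite{HN2}, and the trainability of Gaussian linear networks \cite{DuHu,HXP}. The growth of a single gradient through nonlinear layers is known from mean-field and tangent kernel theory \cite{Poole,Schoenholz,Jacot,Yang}. The numerator of our formula is that known expression. We derive it by Gaussian conditioning, the method used in \cite{Yang}, in a form that allows activations whose slope diverges with the width.

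For the denominator we use the idea that a deep random network has the second moments of a linear network with noisy layers. The corresponding covariance recursion was derived heuristically by Cui, Krzakala and Zdeborov\'a \cite{Cui}; see \cite{Sch1,Sch2,Bosch} for rigorous results of this kind. We prove the mean-square version that we need. The further step here is to pass from this approximation of the risk to an approximation of its \emph{gradient in every layer}, with an error that does not grow with the slope of the activation.

\section{Setup and Preliminaries}

\paragraph{Mini-batch SGD and gradient diversity}
Given examples $(x_i,y_i)_{i\le n}$ and predictions $\hat y_i$, let $f_i=\frac12(\hat y_i-y_i)^2$. Mini-batch SGD moves along the sum of $B$ randomly chosen gradients $\nabla f_i$, taken with respect to all weights.

\begin{definition}[Batch size bound \cite{Yin}]
$\displaystyle \BS=\frac{n\sum_{i=1}^n\|\nabla f_i\|^2}{\|\sum_{i=1}^n\nabla f_i\|^2}$. The gradient diversity is $\BS/n$.
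\end{definition}

Informally, \cite{Yin} shows that the guarantees of serial SGD survive if $B$ is at most a small multiple of $\BS$ at every iterate. We use this only as motivation.

\paragraph{Fully-connected Neural Networks}
Let $L\ge2$, $K_0=d$ and $K_L=1$, and suppose $K_0,\dots,K_{L-1}\ge2$. Given weights $W_a\in\R^{K_a\times K_{a-1}}$ and coordinatewise activations $\phi_1,\dots,\phi_{L-1}$, put $\bar W_a=W_a/\sqrt{K_{a-1}}$ and
\begin{equation}\label{eq:net}
z_0=x,\qquad h_a=\bar W_az_{a-1},\qquad z_a=\phi_a(h_a),\qquad \hat y=h_L .
\end{equation}
We call this network the student. The label $y$ is the output of a teacher, which is the same network with weights $W^*_a$. Stars mark the teacher's quantities. Throughout, \emph{all entries of $W_a$, $W_a^*$ and $x_i$ are independent standard Gaussians}, and $Z$ denotes a standard Gaussian.

Multiplying both outputs by a constant does not change $\BS$. Hence \eqref{eq:net} includes the networks $W_L\sigma(\cdots\sigma(W_1x))$ of \cite{Chen}: set $m_0=1$ and
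\begin{equation}\label{eq:rescale}
q_a=K_{a-1}m_{a-1},\qquad m_a=\E\,\sigma(\sqrt{q_a}Z)^2,\qquad \phi_a(u)=\sigma(\sqrt{q_a}\,u)/\sqrt{m_a}.
\end{equation}
A linear neural network (LNN) has $\phi_a(u)=u$. We write $o_P(1)$ for a term that tends to zero in probability. We say that $\BS$ \emph{concentrates} if it equals a deterministic sequence times $1+o_P(1)$.

\section{Main Results}

We begin with two special cases and then state the general theorems. The proofs are in the appendices.

\paragraph{Warmup: 2-Layer Neural Networks}
Let $L=2$ and let $n,d,K\to\infty$. For an LNN, Theorem~\ref{thm:lin} gives the first formula below. For the network $W_2\tanh(W_1x)$, under the growth conditions of Corollary~\ref{cor:sat}, we obtain the second.
\[
\frac1{\BS}=(1+o_P(1))\Big(\frac1n+\frac1d+\frac1{4K}\Big),\qquad
\frac1{\BS}=(1+o_P(1))\Big(\frac1n+\frac{3\sqrt{2\pi}}{8\sqrt d}\Big(\frac{16}{\pi^2d}+\frac1K\Big)\Big).
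\]
Width helps in both cases, and the nonlinearity gains a factor of order $\sqrt d$.

\paragraph{Multilayer Linear Neural Networks}
Define
\[
\lambda_a=\sum_{b=1}^a\frac1{K_b},\qquad \lambda=\lambda_{L-1},\qquad
\tau=\frac1L\sum_{a=1}^{L-1}\min\{1,\lambda_a\},\qquad
Q=\frac{\|W_L^*\cdots W_1^*\|^2}{\|W_L\cdots W_1\|^2}.
\]
Put $\tau'=\tau$ if $\lambda\le1$, and $\tau'=1$ otherwise. When $\lambda\le1$ we have $L\tau=\sum_{b=1}^{L-1}(L-b)/K_b$, which is essentially the sum in \eqref{eq:old}.

\begin{theorem}\label{thm:lin}
Consider an LNN.
\begin{enumerate}
\item[(a)] For each $\delta>0$ there is $C_\delta$ such that, for all $n$, $d$, $L$ and all widths, with probability at least $1-\delta$,
\[
\frac1{C_\delta}\Big(\frac1n+\frac1d+\frac{\tau}{1+Q}\Big)\le\frac1{\BS}\le C_\delta\Big(\frac1n+\frac1d+\frac{\tau'}{1+Q}\Big).
\]
\item[(b)] If $n,d\to\infty$ and $\lambda\to0$, with $L$ allowed to vary, then
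$\displaystyle \frac1{\BS}=(1+o_P(1))\Big(\frac1n+\frac1d+\frac\tau2\Big)$.
\end{enumerate}
\end{theorem}

The two sides of (a) match if $\lambda\le1$. They also match if $K_b\le\theta K_c$ for all $1\le b<c<L$ and a constant $\theta\ge1$, which covers comparable widths and nondecreasing widths. Indeed, then $\lambda_a\ge a\lambda/(\theta(L-1))$, so $\lambda>1$ implies $\tau\ge1/(2\theta)$.

\begin{corollary}\label{cor:lin}
Suppose all hidden widths of an LNN equal $K$. With probability at least $1-\delta$, the bound $\BS$ is within a factor depending only on $\delta$ of $\min\{n,d,(1+K/L)(1+Q)\}$. Moreover, as $n,d\to\infty$:
\begin{enumerate}
\item[(i)] $\BS$ concentrates if and only if $L/K\to0$.
\item[(ii)] Suppose $L/(K\log^2\min\{n,d\})\to\infty$. Outside an event of probability $\delta+o(1)$, we have $\BS=\Theta_\delta(1)$ on $\{Q<1\}$ and $\BS=\Theta_\delta(\min\{n,d\})$ on $\{Q>1\}$. Each of these two events has probability $1/2$.
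\end{enumerate}
\end{corollary}

Thus, once $n\ge\min\{d,K/L\}$, the order $dK/(dL+K)$ is a lower bound for $\BS$ itself, and it is the true order when $L=O(K)$. In the regime of (ii), no deterministic quantity describes $\BS$ even up to constant factors.

\paragraph{Multilayer Nonlinear Neural Networks}
Each activation enters through two numbers,
\[
\alpha_a=\E\,\phi_a'(Z)^2,\qquad \beta_a=\big(\E\,\phi_a'(Z)\big)^2 .
\]
Put $\gamma_b=\prod_{c=b+1}^{L-1}\beta_c$, where empty products equal one, and define
\begin{equation}\label{eq:Bstar}
\Lambda=\sum_{a=1}^L\prod_{b=a}^{L-1}\alpha_b,\qquad
\Xi=\sum_{b=1}^{L-1}\frac{(L-b)\gamma_b^2}{K_b}+\frac{2L\gamma_0^2}{d},\qquad
B_\star=\frac{2\Lambda}{\Xi}.
\end{equation}
In our main result the activations may depend on the widths, as \eqref{eq:rescale} requires.

\begin{theorem}\label{thm:non}
Fix $L\ge2$ and $C_0$. Let $N=\min_{0\le a<L}K_a\to\infty$ with $\max_aK_a\le N^{C_0}$. Suppose that each $\phi_a$ is continuously differentiable and satisfies
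\[
\E\phi_a(Z)=0,\quad \E\phi_a(Z)^2=1,\quad |\phi_a(u)|\le C_0(1+|u|),\quad \beta_a\ge1/C_0,\quad \|\phi_a'\|_\infty\le C_0\alpha_a\le N^{C_0}.
\]
If $\prod_{a=1}^{L-1}(1+\alpha_a/K_a)=o(n)$, then
\[
\frac1{\BS}=(1+o_P(1))\Big(\frac1n+\frac1{B_\star}\Big).
\]
\end{theorem}

For fixed activations the condition on $n$ is just $n\to\infty$. For an LNN, $\alpha_a=\beta_a=1$, and $B_\star$ is asymptotically twice the right side of \eqref{eq:old}. In general, if $\phi_a$ has normalized Hermite coefficients $c_1,c_2,\dots$, then $\sum_k c_k^2=1$, $\beta_a=c_1^2$ and $\alpha_a=\sum_k kc_k^2$. So $\beta_a<1<\alpha_a$ unless $\phi_a$ is linear, and the LNN minimizes $B_\star$. With one fixed nonlinear activation and equal hidden widths, $B_\star\ge c\,\alpha^{L-1}\min\{d,K\}$ for a constant $c>0$ independent of $L$.

The effect is stronger under the scaling of \cite{Chen}. The next statement applies to $\tanh$, $\arctan$ and softsign.

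\begin{corollary}\label{cor:sat}
Let $\sigma$ be odd, nondecreasing, bounded and nonconstant, with a bounded continuous derivative. Put $s=\sup\sigma$ and $\kappa=(\sqrt{2\pi}\,s)^{-1}\int_\R\sigma'(u)^2\,du$. Consider $W_L\sigma(\cdots\sigma(W_1x))$ with fixed depth and hidden width $K$. If $n,d,K\to\infty$, $\log K=\Theta(\log d)$ and $nK/\sqrt d\to\infty$, then the conclusion of Theorem~\ref{thm:non} holds, and
\[
B_\star=(1+o(1))\,\frac{2s^{-1}\kappa^{L-1}\sqrt d\,K^{(L-2)/2}}{\frac1K\sum_{j=1}^{L-1}j(2/\pi)^{2j-2}+\frac{2L}d(2/\pi)^{2L-2}}
=\Theta\Big(\frac{K^{L/2}d^{3/2}}{K+d}\Big).
\]
\end{corollary}

We draw two conclusions. First, fix a budget of $\Theta(d^2)$ parameters. Then $K=\Theta(d)$ at each fixed depth, and $B_\star=\Theta(d^{(L+1)/2})$. Given enough data, the deeper of two networks of equal size has the larger diversity, contrary to what the linear case suggests.

Second, \cite[Theorem~2]{Chen} states a lower bound of order $d$ for a two-layer ratio of expectations over $W_2,W_2^*$. Our order $Kd^{3/2}/(K+d)$ is larger when $K\gg\sqrt d$. When $K\ll\sqrt d$ it is smaller, and the stated bound fails there. Indeed, Appendix~\ref{app:non} shows that $\E\|\nabla f_1\|^2=O(\Lambda)$ and that $\|\frac1n\sum_i\nabla f_i\|^2\ge\Xi/2$ with probability tending to one. By Markov's inequality that ratio is therefore $O(B_\star)$ in probability. The proof in \cite{Chen} treats the mean square of $\sigma'$ at a first-layer unit as a constant, whereas it has order $d^{-1/2}$.

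\section{Conclusion}

We have determined the batch size bound of random linear networks at all depths, and of random networks with centred activations at each fixed depth. Depth lowers it in linear networks until $L$ is comparable to $K$, after which it remains random. In the nonlinear networks considered here, depth raises it.

This gain arises because individual gradients grow while their mean does not, so it need not make training faster. Natural next steps are to follow $\BS$ along the trajectory of SGD, to let the depth grow in Theorem~\ref{thm:non}, and to treat uncentred activations such as ReLU.

\appendix

\section{Proofs for Multilayer Linear Neural Networks}

\subsection{Models and Notations}

The following notation serves both appendices. We write $\E_x$ for expectation over the inputs with all weights fixed, and set
\[
e_i=\hat y_i-y_i,\quad g_i=\nabla f_i,\quad \bar g=\frac1n\sum_ig_i,\quad \mu=\E_xg_1,\quad D_n=\frac1n\sum_i\|g_i\|^2,\quad D=\E_x\|g_1\|^2 .
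\]
Thus $1/\BS=\|\bar g\|^2/D_n$. Define $r_a\in\R^{K_a}$ by $r_L=1$ and $r_{a-1}=\bar W_a^\top r_a$. Then $r_a$ is $\|r_{a+1}\|/\sqrt{K_a}$ times a standard Gaussian vector independent of $r_{a+1},\dots,r_L$. Hence the variables
\[
A_a=K_a\|r_a\|^2/\|r_{a+1}\|^2\qquad(0\le a<L)
\]
are independent, with $A_a\sim\chi^2_{K_a}$.

In this appendix $C$ denotes absolute constants. We write $X\lesssim_PY$ if for each $\delta>0$ there is $C_\delta$, independent of $n$ and the architecture, with $\Pr(X>C_\delta Y)\le\delta$. We write $X\asymp_PY$ if this holds in both directions. For positive variables, $\asymp_P$ is preserved by a bounded number of sums, products and quotients.

\subsection{Some Helper Lemmas}

Let $p$ be a nonzero polynomial of degree at most four in independent standard Gaussians. Its $L^1$, $L^2$ and $L^4$ norms agree up to absolute constants \cite{Janson}. If $p\ge0$, the Carbery--Wright inequality \cite{CW} states that $\Pr(p\le\epsilon\,\E p)\le C\epsilon^{1/4}$ for all $\epsilon>0$. With Markov's inequality, this gives
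\begin{equation}\label{eq:CW}
p\asymp_P\E p,\qquad \E\log p\ge\log\E p-C .
\end{equation}
The constants do not depend on $p$, so we may use these facts conditionally.

The first lemma removes the sampling of the data. It holds for any activations.

\begin{lemma}\label{lem:sample}
If $n\to\infty$, $D_n=(1+o_P(1))D$ and $\E_x\ip{g_1}{g_2}^2=o_P(D^2)$, then
\[
\|\bar g\|^2=(1+o_P(1))\big(D/n+\|\mu\|^2\big),\qquad 1/\BS=(1+o_P(1))\big(1/n+\|\mu\|^2/D\big).
\]
\end{lemma}
\begin{proof}
We have $\|\bar g\|^2=D_n/n+(1-1/n)U_n$, where $U_n$ is the average of $\ip{g_i}{g_j}$ over $i\ne j$. Let $\Sigma=\E_xg_1g_1^\top$, so that $\|\Sigma\|_F^2=\E_x\ip{g_1}{g_2}^2$. Given the weights, $U_n$ has mean $\|\mu\|^2$. Disjoint pairs are independent, so its variance is at most
\[
\frac4n\mu^\top\Sigma\mu+\frac4{n^2}\|\Sigma\|_F^2\le\frac4n\|\mu\|^2\|\Sigma\|_F+\frac4{n^2}\|\Sigma\|_F^2=o_P\big((D/n+\|\mu\|^2)^2\big).
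\]
Apply Chebyshev's inequality conditionally.
\end{proof}

The second lemma reduces gradient norms to a scalar recursion.

\begin{lemma}\label{lem:rec}
Let $u_0\in\R^d$ be a nonzero function of $r_0$ and of variables independent of the student. For constants $\pi_a$, put $u_a=\bar W_au_{a-1}+\pi_ar_a$ for $1\le a<L$, and let $Y_a=\|r_{a+1}\|^2\|u_a\|^2/K_a$. There are variables $A_a'\sim\chi^2_{K_a-1}$, $1\le a<L$, independent of each other and of $(u_0,r_0,\dots,r_L)$, such that with $\xi_a=A_a'/A_a$,
\begin{equation}\label{eq:rec}
Y_a=\frac{\|r_0\|^2\|u_0\|^2}{A_0}\,\xi_1\cdots\xi_a+\sum_{b=1}^a\frac{\omega_b^2}{A_b}\,\xi_{b+1}\cdots\xi_a,\qquad
\omega_b=\ip{r_0}{u_0}+\sum_{c=1}^b\pi_c\|r_c\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Pi_a$ be the projection onto $r_a^\perp$. Given the layers above $a$, the Gaussian objects $W_a^\top r_a$ and $\Pi_aW_a$ are independent. The vectors $r_{a-1},\dots,r_0$ depend on $W_a$ only through the first of them. So, given $u_0$ and all $r_b$, the matrices $\Pi_aW_a$ are independent standard Gaussian maps into $r_a^\perp$, and $u_{a-1}$ is a function of those with smaller index. Thus $\|\Pi_au_a\|^2=A_a'\|u_{a-1}\|^2/K_{a-1}$ with $A_a'$ as stated.

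Also $\ip{r_a}{u_a}=\ip{r_{a-1}}{u_{a-1}}+\pi_a\|r_a\|^2=\omega_a$. Therefore
\[
A_aY_a=\|r_a\|^2\|u_a\|^2=\omega_a^2+A_a'Y_{a-1},\qquad A_0Y_0=\|r_0\|^2\|u_0\|^2 .
\]
Iterating gives \eqref{eq:rec}.
\end{proof}

For an interval $I\subset\{0,\dots,L-1\}$ let
\[
S_I=\max_{b\in I}\Big|\log\frac{A_b}{K_b}\Big|+\max_{J}\Big|\sum_{b\in J}\log\xi_b\Big|,
\]
where $J$ ranges over the subintervals of $I\setminus\{0\}$. For every $k\ge1$, the mean and variance of $\log(\chi_k^2/k)$ are $O(1/k)$. Hence those of $\log\xi_b$ are $O(1/K_b)$. Bounding the square of the first maximum by a sum of squares, and using Doob's inequality for the second, we get
\begin{equation}\label{eq:S}
\E S_I^2\le C\sum_{b\in I}\frac1{K_b}\qquad\text{whenever }\sum_{b\in I}\frac1{K_b}\le2 .
\end{equation}

\subsection{Main Proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
The output of an LNN is $\ip{r_0}{x}$. Let $\Delta=r_0-r_0^*$ and
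\[
H=\sum_{a=0}^{L-1}\frac{\|r_{a+1}\|^2}{K_a}(\bar W_a\cdots\bar W_1)^\top(\bar W_a\cdots\bar W_1).
\]
Then $e_i=\ip{\Delta}{x_i}$ and $\ip{g_i}{g_j}=e_ie_j\,x_i^\top Hx_j$. Put
\[
\hat H=H/\|r_0\|^2,\qquad T=\tr\hat H,\qquad V=r_0^\top\hat Hr_0/\|r_0\|^2\le T .
\]

\emph{Step 1: the data and the teacher.}
Gaussian integration gives $\|\mu\|^2=\Delta^\top H\Delta$ and $D=\|\Delta\|^2\tr H+2\Delta^\top H\Delta$. Both $D_n$ and $\|\bar g\|^2$ are nonnegative polynomials of degree four in the inputs. Their conditional means are $D$ and $D/n+(1-1/n)\|\mu\|^2$. By \eqref{eq:CW},
\[
\frac1{\BS}\asymp_P\frac1n+\frac{\Delta^\top\hat H\Delta}{\|\Delta\|^2\,T}.
\]
Write $r_0^*=tG/\sqrt d$, where $t=\|r_1^*\|$ and $G$ is a standard Gaussian vector independent of $t$ and the student. Applying \eqref{eq:CW} in $G$ gives
\[
\Delta^\top\hat H\Delta\asymp_P\|r_0\|^2V+t^2T/d,\qquad \|\Delta\|^2\asymp_P\|r_0\|^2+t^2,\qquad \|r_0^*\|^2\asymp_Pt^2 .
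\]
Since $Q=\|r_0^*\|^2/\|r_0\|^2$, we obtain
\begin{equation}\label{eq:reduce}
\frac1{\BS}\asymp_P\frac1n+\frac{V/T+Q/d}{1+Q}.
\end{equation}
For (a) it remains to prove that $1/d+\tau\lesssim_PV/T\lesssim_P1/d+\tau'$.

\emph{Step 2: scalar representations.}
When all $\pi_a$ vanish, $u_0^\top Hu_0=\sum_{a=0}^{L-1}Y_a$. Lemma~\ref{lem:rec} with $u_0=r_0/\|r_0\|^2$ gives
\begin{equation}\label{eq:V}
V=\sum_{a=0}^{L-1}V_a,\qquad V_a=\sum_{b=0}^a\frac{\xi_{b+1}\cdots\xi_a}{A_b}.
\end{equation}
Now let $x$ be an independent standard Gaussian vector, and apply the lemma with $u_0=x/\|r_0\|$. Denote the resulting ratios by $\xi_a'$, and let $V'$, $V_a'$, $S_I'$ be defined from them as $V$, $V_a$, $S_I$ are from $\xi_a$. With $\zeta=\ip{r_0}{x}/\|r_0\|$ and $\xi_0'=(\|x\|^2-\zeta^2)/A_0$,
\begin{equation}\label{eq:xHx}
x^\top\hat Hx=\zeta^2V'+\xi_0'U,\qquad U=\sum_{a=0}^{L-1}\xi_1'\cdots\xi_a' .
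\end{equation}
Here $V'$ has the same law as $V$, the variable $\zeta$ is standard Gaussian, and $\E(\log\xi_0')^2\le C/d$.

If $\lambda\le1$, we may take $I=\{0,\dots,L-1\}$ in \eqref{eq:S}, and we have
\begin{equation}\label{eq:shallow}
\Big|\log\frac{V}{L(1/d+\tau)}\Big|\le S_I,\qquad \Big|\log\frac UL\Big|\le S_I' .
\end{equation}
Then $T\asymp_Px^\top\hat Hx\ge\xi_0'U\gtrsim_PL$, so $V/T\lesssim_P1/d+\tau$. If $\lambda>1$ we use $V/T\le1=\tau'$. This proves the upper bound on $V/T$.

\emph{Step 3: $V\gtrsim_PL(1/d+\tau)$ for all widths.}
Let $I(a)$ be the longest interval ending at $a$ with $w_a:=\sum_{b\in I(a)}1/K_b\le1$. Since $1/K_b\le1/2$,
\[
w_a\ge\tfrac12\min\{1,1/d+\lambda_a\}\ge\tfrac14\big(1/d+\min\{1,\lambda_a\}\big).
\]
So $w:=\sum_aw_a\ge L(1/d+\tau)/4$. By \eqref{eq:V}, $V_a\ge w_ae^{-S_{I(a)}}$. Jensen's inequality gives $V\ge w\exp(-\sum_aw_aS_{I(a)}/w)$, and the sum in the exponent has bounded mean by \eqref{eq:S}.

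\emph{Step 4: $T\lesssim_PV+L$ for all widths.}
Let $m\le L-1$ be maximal with $\lambda_m\le1$, and let $S'=S'_{\{0,\dots,m\}}$. For $a\le m$ we have $\xi_1'\cdots\xi_a'\le e^{S'}$. If $m<a<L$, then $\lambda_m>1/2$ and
\[
V_a'\ge\xi_1'\cdots\xi_a'\sum_{b=1}^m\frac1{A_b\,\xi_1'\cdots\xi_b'}\ge\tfrac12e^{-S'}\xi_1'\cdots\xi_a' .
\]
Hence $U\le e^{S'}(L+2V')$, and \eqref{eq:xHx} gives $x^\top\hat Hx+L\le(1+\zeta^2+2\xi_0'e^{S'})(V'+L)$. The logarithm of the first factor has bounded mean. By the second part of \eqref{eq:CW}, and because $V$ and $V'$ have the same law,
\[
\E\log(T+L)\le C+\E\log(x^\top\hat Hx+L)\le C'+\E\log(V+L)<\infty .
\]
Thus the nonnegative variable $\log\frac{T+L}{V+L}$ has bounded mean, which proves the claim. Steps 3 and 4 give $V/T\gtrsim_P\min\{1,V/L\}\gtrsim_P1/d+\tau$. This proves (a).

\emph{Step 5: the leading constant.}
Let $n,d\to\infty$ and $\lambda\to0$. By \eqref{eq:S}, \eqref{eq:xHx} and \eqref{eq:shallow},
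\[
V=(1+o_P(1))L(1/d+\tau),\qquad x^\top\hat Hx=(1+o_P(1))L .
\]
The polynomial $(x^\top\hat Hx-L)^2$ has conditional mean $(T-L)^2+2\|\hat H\|_F^2$. By \eqref{eq:CW}, $T=(1+o_P(1))L$ and $\|\hat H\|_F=o_P(L)$.

The variable $\|r_0\|^2=\prod_a(A_a/K_a)$ has mean one and variance $\prod_a(1+2/K_a)-1\to0$, and likewise for $t^2$. So both tend to one and $\|\Delta\|^2\to2$, in probability. Now expand
\[
\Delta^\top\hat H\Delta=\|r_0\|^2V+\frac{t^2}d\,G^\top\hat HG-\frac{2t}{\sqrt d}\,r_0^\top\hat HG .
\]
The last term is conditionally centred, with variance at most $4t^2\|r_0\|^2\|\hat H\|_FV/d=o_P((V+L/d)^2)$. Therefore $\|\mu\|^2=(1+o_P(1))L(2/d+\tau)$ and $D=(2+o_P(1))L$.

Equivalence of norms for polynomials gives $\E_x\|g_1\|^4\le CD^2$, whence $D_n=(1+o_P(1))D$. With Cauchy--Schwarz it also gives $\E_x\ip{g_1}{g_2}^2\le C\|\Delta\|^4\|H\|_F^2=o_P(D^2)$. Lemma~\ref{lem:sample} now proves (b).
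\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lin}]
For equal widths, $\tau$ and $\tau'$ have order $\min\{1,L/K\}$. This gives the first assertion, and Theorem~\ref{thm:lin}(b) gives concentration when $L/K\to0$.

Otherwise, pass to a subsequence with $L/K\ge c>0$. By symmetry $\Pr(Q<1)=1/2$. Taking $\delta=1/4$, we find that $\BS$ is bounded by a constant with probability at least $1/4$. We show that it also exceeds any given constant with probability bounded away from zero.

Let $\nu$ be the common median of $t^2$ and $\|r_1\|^2$. The variable $\log t^2$ is a sum of $L-1$ independent copies of $\log(\chi_K^2/K)$, which has variance of order $1/K$ and uniformly bounded kurtosis. Along a further subsequence, either $(K,L)$ is constant, or $L\to\infty$ and Lyapunov's central limit theorem applies with total variance bounded below. In both cases $\liminf\Pr(t^2\ge M\nu)>0$ for every $M$. Given this event, $Q=(1+o_P(1))t^2/\|r_1\|^2$ exceeds $M/2$ with probability at least $1/2-o(1)$. The proof of Theorem~\ref{thm:lin}(a) holds conditionally on $t$ with the same constants. So $\BS\ge M/C$ with conditional probability at least $1/4-o(1)$. This proves (i).

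Under the hypothesis of (ii), the same central limit theorem shows that $|\log Q|/\log\min\{n,d\}\to\infty$ in probability. The claim now follows from the first assertion.
\end{proof}

\section{Proofs for Multilayer Nonlinear Neural Networks}\label{app:non}

\subsection{Models and Notations}

We assume the hypotheses of Theorem~\ref{thm:non}. Constants may now depend on $L$ and $C_0$. Recall that $\beta_a\le1\le\alpha_a$, and that $\E Z\phi_a(Z)=\E\phi_a'(Z)$ by integration by parts.

We write $X\prec Y$, or $X=O_\prec(Y)$, if $\Pr(|X|>N^\epsilon Y)=O(N^{-M})$ for all $\epsilon,M>0$. An event is \emph{negligible} if its probability is $O(N^{-M})$ for all $M$. Every moment of every variable integrated below is bounded by a power of $N$, because the widths and the slopes $\|\phi_a'\|_\infty$ are. By Cauchy--Schwarz, negligible events therefore contribute $O(N^{-M})$ to all expectations.

Only two inputs $x_1,x_2$ are needed at a time, and a superscript $i\in\{1,2\}$ indicates the input. Let $\Gamma_a$ be the $2\times2$ matrix with entries $\ip{z_a^i}{z_a^j}/K_a$. Given the inputs and the layers below $a$, the pairs $(h^1_{a,p},h^2_{a,p})$, $p\le K_a$, are independent with law $\mathcal N(0,\Gamma_{a-1})$. Call a function $\psi$ \emph{admissible} if $\E\psi(Z)=0$ and $|\psi(u)|\le C(1+u^2)$.

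\subsection{Some Helper Lemmas}

\begin{lemma}\label{lem:gauss}
Let $(h,h')\sim\mathcal N(0,\Gamma)$ with $\eta=\|\Gamma-I\|\le1/4$. For admissible $\psi,\tilde\psi$,
\begin{align}
\E\,\psi(h)\tilde\psi(h')&=\Gamma_{12}\,\E[Z\psi(Z)]\,\E[Z\tilde\psi(Z)]+O(\eta^2),\label{eq:two}\\
\E\,\psi(h)&=\tfrac12(\Gamma_{11}-1)\,\E[Z^2\psi(Z)]+O(\eta^2).\label{eq:one}
\end{align}
If $\eta\le N^{-1/3}$ and $0\le F\le N^C$, then uniformly in $\Gamma$ and $F$, with $Z'$ an independent copy of $Z$,
\begin{equation}\label{eq:density}
\E F(h,h')=(1+o(1))\,\E F(Z,Z')+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Taylor expansion of the Gaussian density in its covariance gives
\[
p_\Gamma(u)=p_I(u)\Big(1+\tfrac12u^\top(\Gamma-I)u-\tfrac12\tr(\Gamma-I)\Big)+O\big(\eta^2(1+\|u\|^4)e^{-\|u\|^2/3}\big).
\]
Integrating proves \eqref{eq:two} and \eqref{eq:one}; the other first-order terms vanish because the functions are centred. For \eqref{eq:density}, note that $p_\Gamma/p_I=1+o(1)$ uniformly on $\|u\|\le N^{1/10}$, and that the complement is negligible under both laws.
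\end{proof}

No derivative of $\psi$ enters this lemma. This is what allows steep activations.

\begin{lemma}\label{lem:forward}
For both networks and all layers, $\|h_a^i\|_\infty\prec1$, $\|z_a^i\|_\infty\prec1$ and $\|\Gamma_a-I\|\prec N^{-1/2}$. Moreover, for admissible $\psi$ and $1\le a<L$, the averages $\bar\psi_a^i=K_a^{-1}\sum_p\psi(h^i_{a,p})$ satisfy
\begin{equation}\label{eq:trace}
\E\,\bar\psi_a^1\bar\psi_a^2=O(N^{-4/3}).
\end{equation}
\end{lemma}
\begin{proof}
The first claims hold for the inputs. Condition on the layers below $a$, and suppose $\eta=\|\Gamma_{a-1}-I\|\le1/4$. Gaussian tails bound the coordinates. Each entry of $\Gamma_a$ is an average of $K_a\ge N$ independent variables of bounded subexponential norm. By Lemma~\ref{lem:gauss}, the mean of $\Gamma_a$ is $I+O(\eta)$. Bernstein's inequality completes the induction.

Separating equal and distinct coordinates, Lemma~\ref{lem:gauss} also shows that the conditional mean of $\bar\psi_a^1\bar\psi_a^2$ is
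\[
c\,\big((\Gamma_{a-1})_{11}-1\big)\big((\Gamma_{a-1})_{22}-1\big)+O(\eta^3+\eta/N),
\]
where $c$ is deterministic and bounded. The error is $O_\prec(N^{-3/2})$. For $a=1$ the product has mean zero, by independence of the inputs. For $a>1$ it is the product in \eqref{eq:trace} for layer $a-1$ and the admissible function $\phi_{a-1}^2-1$. Induction proves \eqref{eq:trace}.
\end{proof}

\subsection{Main Proof}

Lemma~\ref{lem:num} treats the individual gradients. Lemmas~\ref{lem:risk}--\ref{lem:proxy} treat their mean.

\begin{lemma}\label{lem:num}
We have $\E\|g_1\|^2=(2+o(1))\Lambda$. Both $D$ and $D_n$ equal $(2+o_P(1))\Lambda$, and $\E\ip{g_1}{g_2}^2=o(\Lambda^2)$.
\end{lemma}
\begin{proof}
Let $v_a^i=\partial\hat y_i/\partial h_a^i$. Then $v_L^i=1$ and $v_a^i=K_a^{-1/2}\phi_a'(h_a^i)\odot W_{a+1}^\top v_{a+1}^i$, where $\odot$ is the coordinatewise product. Moreover,
\begin{equation}\label{eq:kernel}
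\ip{g_i}{g_j}=e_ie_j\sum_{a=1}^L\ip{v_a^i}{v_a^j}\,(\Gamma_{a-1})_{ij}.
\end{equation}

\emph{Conditioning.}
Let $\mathcal F$ be generated by $x_1,x_2$, the teacher, and all $h_a^i$. Let $P_a$ be the projection onto the span of $z_a^1,z_a^2$. Using independent copies $W'_{a+1}$ of the weights, set
\[
\widetilde W_{a+1}=W_{a+1}(I-P_a)+W_{a+1}'P_a\qquad(1\le a<L).
\]
The two forward passes use $W_{a+1}$ only through $W_{a+1}P_a$, and they determine this matrix. Exposing the layers in increasing order shows that $\widetilde W_2,\dots,\widetilde W_L$ are independent standard Gaussian matrices, independent of $\mathcal F$. The vector $v_{a+1}^i$ is determined by $\mathcal F$ and $\widetilde W_{a+2},\dots,\widetilde W_L$.

Put $G_a^i=\widetilde W_{a+1}^\top v_{a+1}^i/\|v_{a+1}^i\|$, using a fixed unit vector if $v_{a+1}^i=0$. Given $\mathcal F$ and $\widetilde W_{a+2},\dots,\widetilde W_L$, the pairs $(G^1_{a,p},G^2_{a,p})$ are independent over $p$ and jointly Gaussian with standard marginals. Define
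\[
\hat\alpha_a^i=\frac1{K_a}\sum_p\phi_a'(h_{a,p}^i)^2,\qquad X_a^i=\frac1{K_a}\sum_p\phi_a'(h_{a,p}^i)^2(G_{a,p}^i)^2,\qquad M_a^i=\prod_{b=a}^{L-1}\hat\alpha_b^i .
\]

\emph{The backward pass.}
We show by downward induction that
\begin{equation}\label{eq:back}
\|v_a^i\|+\max_j|\ip{h_a^j}{v_a^i}|\prec(M_a^i)^{1/2}.
\end{equation}
For $a=L$ this follows from $h_L^j\prec1$. For $a<L$ write
\begin{equation}\label{eq:split}
v_a^i=K_a^{-1/2}\phi_a'(h_a^i)\odot\big(\|v_{a+1}^i\|G_a^i+\varepsilon\big),\qquad \varepsilon=P_a(W_{a+1}-\widetilde W_{a+1})^\top v_{a+1}^i .
\end{equation}
The induction hypothesis gives
\[
\ip{z_a^j}{\varepsilon}=\sqrt{K_a}\,\ip{h_{a+1}^j}{v_{a+1}^i}-\|v_{a+1}^i\|\ip{z_a^j}{G_a^i}\prec(K_aM_{a+1}^i)^{1/2}.
\]
The vector $\varepsilon$ lies in the span of $z_a^1,z_a^2$, whose Gram matrix is $K_a\Gamma_a$ and whose coordinates are $O_\prec(1)$. Hence $\|\varepsilon\|_\infty\prec(M_{a+1}^i/K_a)^{1/2}$. Together with $\|G_a^i\|_\infty\prec1$, this bounds $\|v_a^i\|$ as required.

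In $\ip{h_a^j}{v_a^i}$, the term containing $G_a^i$ is conditionally a centred Gaussian with variance $O_\prec(M_a^i)$. The term containing $\varepsilon$ is at most
\[
K_a^{-1/2}\|h_a^j\|_\infty\|\phi_a'(h_a^i)\|_1\|\varepsilon\|_\infty\prec(M_a^i)^{1/2},
\]
since $\|\phi_a'(h_a^i)\|_1\le K_a(\hat\alpha_a^i)^{1/2}$. This proves \eqref{eq:back}.

Squaring \eqref{eq:split} now gives $\|v_a^i\|^2=X_a^i\|v_{a+1}^i\|^2+O_\prec(N^{-1/2}M_a^i)$, and $X_a^i\prec\hat\alpha_a^i$. With $M^i=\sum_{a=1}^LM_a^i$, it follows from \eqref{eq:kernel} that
\begin{equation}\label{eq:approx}
\|g_i\|^2=T_i+O_\prec(N^{-1/2}M^i),\qquad T_i:=e_i^2\sum_{a=1}^L\prod_{b=a}^{L-1}X_b^i\prec M^i .
\end{equation}

\emph{Moments.}
Expand $T_1$, $T_1T_2$ and $T_1^2$ into sums of products, and integrate each product in three stages.

First integrate $\widetilde W_2,\dots,\widetilde W_L$, in this order. A single factor $X_b^i$ has conditional mean $\hat\alpha_b^i$. A pair $X_b^iX_b^j$ has conditional mean at most
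\[
\Omega_b^{ij}=\hat\alpha_b^i\hat\alpha_b^j+\frac2{K_b^2}\sum_p\phi_b'(h_{b,p}^i)^2\phi_b'(h_{b,p}^j)^2 .
\]
These quantities depend only on $h_b^1,h_b^2$.

Next integrate the two output layers. Conditionally, $(e_1,e_2)\sim\mathcal N(0,\Gamma_{L-1}+\Gamma_{L-1}^*)$. Outside a negligible event, $e_1^2$, $e_1^2e_2^2$ and $e_1^4$ have conditional means $2+o(1)$, $4+o(1)$ and $O(1)$.

Finally integrate layers $L-1,\dots,1$. By \eqref{eq:density}, outside negligible events, the conditional means of $\hat\alpha_b^i$ and $\Omega_b^{12}$ are $(1+o(1))\alpha_b$ and $(1+o(1))\alpha_b^2$. That of $\Omega_b^{11}$ is $O(\alpha_b^2(1+\alpha_b/K_b))$, because $\E\phi_b'(Z)^4\le C_0^2\alpha_b^3$.

The last stage alone gives the same upper bounds, up to constants, for $M^1$, $M^1M^2$ and $(M^1)^2$. The errors in \eqref{eq:approx} are therefore of lower order, and
\[
\E\|g_1\|^2=(2+o(1))\Lambda,\qquad \E\|g_1\|^2\|g_2\|^2\le(4+o(1))\Lambda^2,\qquad \E\|g_1\|^4\le C\Lambda^2\prod_{b=1}^{L-1}\Big(1+\frac{\alpha_b}{K_b}\Big).
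\]
The first two expectations are $\E D$ and $\E D^2$, so $D=(2+o_P(1))\Lambda$. The third gives $\E(D_n-D)^2\le\E\|g_1\|^4/n=o(\Lambda^2)$. Lastly, \eqref{eq:kernel}, Lemma~\ref{lem:forward} and Cauchy--Schwarz give $\ip{g_1}{g_2}\prec N^{-1/2}\|g_1\|\|g_2\|$, which proves the final claim.
\end{proof}

Let $\cR=\E_xf_1$ be the population risk. The activations have bounded continuous derivatives, so $\mu=\nabla\cR$. We compare $\cR$ with
\[
\tR=\frac{\gamma_0}2\|r_0\|^2-\gamma_0\ip{r_0}{r_0^*}+\frac12\sum_{b=1}^{L-1}\pi_b\|r_b\|^2+\frac12\E_xy^2,\qquad \pi_b=(1-\beta_b)\gamma_b=\gamma_b-\gamma_{b-1}.
\]
Up to a term that does not depend on the student, this is the risk of the noisy linear network of \cite{Cui}.

\begin{lemma}\label{lem:risk}
$\E(\cR-\tR)^2=O(N^{-4/3})$.
\end{lemma}
\begin{proof}
For $1\le a<L$ define
\[
\cE_a=\E_x\big[z_az_a^\top-\beta_ah_ah_a^\top\big]-(1-\beta_a)I,\qquad \cE_a^\times=\E_x\big[z_az_a^{*\top}-\beta_ah_ah_a^{*\top}\big].
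\]
Let $R_a=\E_x[\frac12\ip{r_a}{z_a}^2-\ip{r_a}{z_a}\ip{r_a^*}{z_a^*}]$. Then $\cR=R_{L-1}+\frac12\E_xy^2$ and $R_0=\frac12\|r_0\|^2-\ip{r_0}{r_0^*}$. Since $\ip{r_a}{h_a}=\ip{r_{a-1}}{z_{a-1}}$,
\[
R_a=\beta_aR_{a-1}+\tfrac12(1-\beta_a)\|r_a\|^2+\tfrac12r_a^\top\cE_ar_a-r_a^\top\cE_a^\times r_a^* .
\]
Multiplying by $\gamma_a$ and summing, we get $\cR-\tR=\sum_a\gamma_a(\frac12r_a^\top\cE_ar_a-r_a^\top\cE_a^\times r_a^*)$.

The vectors $r_a,r_a^*$ are independent of each other and of $(\cE_a,\cE_a^\times)$. Each is a standard Gaussian vector divided by $\sqrt{K_a}$, times an independent scalar with bounded fourth moment. Thus
\begin{equation}\label{eq:three}
\E(\cR-\tR)^2\le C\sum_{a=1}^{L-1}K_a^{-2}\,\E\big[(\tr\cE_a)^2+\|\cE_a\|_F^2+\|\cE_a^\times\|_F^2\big].
\end{equation}
We bound each term using $(\E_xF)^2=\E_x[F(x_1)F(x_2)]$. Write $\phi=\phi_a$ and $\beta=\beta_a$, and let $\psi(u)=\phi(u)^2-\beta u^2-(1-\beta)$, which is admissible.

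By \eqref{eq:trace}, $K_a^{-2}\E(\tr\cE_a)^2=\E\bar\psi_a^1\bar\psi_a^2=O(N^{-4/3})$. By \eqref{eq:two}, a diagonal entry of $\cE_a$ has second moment $\E\psi(h^1_{a,p})\psi(h^2_{a,p})=O(N^{-1/3})$. So the $K_a$ diagonal entries contribute $O(N^{-4/3})$ to \eqref{eq:three}.

An off-diagonal entry of $\cE_a$, or any entry of $\cE_a^\times$, involves two distinct units. Given the inputs and the lower layers, their preactivations on $x_1,x_2$ form independent Gaussian pairs $(h,h')$ and $(k,k')$. The covariances $c=\E hh'$ and $\tilde c=\E kk'$ are $O_\prec(N^{-1/2})$. By \eqref{eq:two}, the conditional mean of
\[
\big(\phi(h)\phi(k)-\beta hk\big)\big(\phi(h')\phi(k')-\beta h'k'\big)
\]
is $(\beta^2-\beta^2-\beta^2+\beta^2)\,c\tilde c+O_\prec(N^{-3/2})$. Each such entry therefore has second moment $O(N^{-4/3})$.
\end{proof}

Closeness in $L^2$ does not in general imply closeness of gradients. It does here, because averaging over the input damps the terms of high degree in each weight matrix.

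\begin{lemma}\label{lem:grad}
$\E\|\nabla\cR-\nabla\tR\|^2=O(N^{-4/3})$.
\end{lemma}
\begin{proof}
Fix $1\le a\le L$. Let $\E_a$ integrate $W_a$ alone, and let $J_k$ be the orthogonal projection onto the Hermite polynomials of total degree $k$ in $W_a$. We use two standard facts \cite{Janson}. First, $\E_a\|\nabla_{W_a}F\|^2=\sum_kk\,\E_a(J_kF)^2$ for $F$ in the Gaussian Sobolev space. Second, let $G,G'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$, and let $p,q$ be linear combinations of Hermite polynomials of degree $k$. Then $\E p(G)q(G')=\rho^k\,\E p(G)q(G)$.

Since $\tR$ has degree at most two in $W_a$,
\begin{equation}\label{eq:chaos}
\E_a\|\nabla_{W_a}(\cR-\tR)\|^2\le2\,\E_a(\cR-\tR)^2+\sum_{k\ge3}k\,\E_a(J_k\cR)^2 .
\end{equation}
The last sum equals $\E_x\Psi$, where $\Psi=\sum_{k\ge3}k\,\E_a[J_kf_1\,J_kf_2]$. The interchange of sum and integral is justified by Cauchy--Schwarz, which gives
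\begin{equation}\label{eq:crude}
\sum_kk\,\big|\E_a[J_kf_1\,J_kf_2]\big|\le\big(\E_a\|g_1\|^2\;\E_a\|g_2\|^2\big)^{1/2}.
\end{equation}

Let $\rho$ be the cosine of the angle between $z_{a-1}^1$ and $z_{a-1}^2$. By Lemma~\ref{lem:forward}, outside a negligible event that does not involve $W_a$, these vectors are nonzero and $|\rho|^3\le N^{-4/3}\le1/8$. The loss $f_i$ depends on $W_a$ only through the standard Gaussian vector $W_az_{a-1}^i/\|z_{a-1}^i\|$, and $J_kf_i$ is its Hermite component of degree $k$ in that vector. The two vectors have cross-covariance $\rho I$. Hence
\[
\big|\E_a[J_kf_1\,J_kf_2]\big|\le|\rho|^k\big(\E_a(J_kf_1)^2\;\E_a(J_kf_2)^2\big)^{1/2}.
\]
For $k\ge3$ and $|\rho|\le1/2$ we have $k|\rho|^k\le3|\rho|^3$. Therefore $|\Psi|\le3N^{-4/3}(\E_af_1^2\,\E_af_2^2)^{1/2}$. On the negligible event we use \eqref{eq:crude} instead. Since $\E f_1^2=\frac14\E e_1^4=O(1)$, we obtain $\E|\Psi|=O(N^{-4/3})$. Take expectations in \eqref{eq:chaos}, apply Lemma~\ref{lem:risk}, and sum over $a$.
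\end{proof}

\begin{lemma}\label{lem:proxy}
$\|\nabla\tR\|^2=(1+o_P(1))\,\Xi$.
\end{lemma}
\begin{proof}
By the chain rule, $\nabla_{W_{a+1}}\tR=K_a^{-1/2}r_{a+1}u_a^\top$, where $u_0=\gamma_0(r_0-r_0^*)$ and $u_a=\bar W_au_{a-1}+\pi_ar_a$. So $\|\nabla\tR\|^2=\sum_{a=0}^{L-1}Y_a$ in the notation of Lemma~\ref{lem:rec}.

The depth is fixed, so all of $A_a/K_a$, $\xi_a$, $\|r_a\|$ and $\|r_0^*\|$ are $1+o_P(1)$, while $\ip{r_0}{r_0^*}=o_P(1)$. Thus $\|u_0\|^2=2\gamma_0^2+o_P(1)$ and $\omega_b=\gamma_b+o_P(1)$. The $\gamma_b$ are bounded away from zero, and \eqref{eq:rec} gives
\[
Y_a=(1+o_P(1))\Big(\frac{2\gamma_0^2}d+\sum_{b=1}^a\frac{\gamma_b^2}{K_b}\Big).
\]
Summing over $a$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:non}]
We have $\Xi\ge c/N$ for a constant $c>0$. Lemma~\ref{lem:grad} therefore gives $\|\mu-\nabla\tR\|^2=o_P(\Xi)$, and Lemma~\ref{lem:proxy} gives $\|\mu\|^2=(1+o_P(1))\Xi$. Lemma~\ref{lem:num} verifies the hypotheses of Lemma~\ref{lem:sample}, with $D=(2+o_P(1))\Lambda$. Hence
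\[
\|\bar g\|^2=(1+o_P(1))\Big(\frac{2\Lambda}n+\Xi\Big),\qquad \frac1{\BS}=(1+o_P(1))\Big(\frac1n+\frac{\Xi}{2\Lambda}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sat}]
Use the activations \eqref{eq:rescale}. By induction and dominated convergence, $q_a\to\infty$ and $m_a\to s^2$ for $a\ge1$. Thus $q_1=d$ and $q_a=(1+o(1))s^2K$ for $a\ge2$. The $\phi_a$ are odd and uniformly bounded, and they converge pointwise to the sign function. So $\beta_a=(\E Z\phi_a(Z))^2\to2/\pi$.

We have $0<\int\sigma'^2\le2s\|\sigma'\|_\infty$, and dominated convergence gives
\[
\alpha_a=\frac{\sqrt{q_a}}{m_a\sqrt{2\pi}}\int_\R\sigma'(u)^2e^{-u^2/(2q_a)}\,du=(1+o(1))\,\frac{\kappa\sqrt{q_a}}s .
\]
Hence $\alpha_1=(1+o(1))\kappa\sqrt d/s$, and $\alpha_a=(1+o(1))\kappa\sqrt K$ for $a\ge2$. Also $\|\phi_a'\|_\infty=O(\sqrt{q_a})=O(\alpha_a)$ and $\prod_a(1+\alpha_a/K)=O(1+\sqrt d/K)=o(n)$. Theorem~\ref{thm:non} therefore applies. The term $a=1$ dominates $\Lambda$, and substituting $j=L-b$ in \eqref{eq:Bstar} gives the stated formula.
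\end{proof}

\end{document}
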